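# THE PRICE OF A BOUNDED SCORE IN PROJECTED DIFFUSION MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

One way to tame the singular score of manifold data is to thicken the data in the normal directions, run an ambient reverse diffusion, and project its output onto the manifold. We determine, up to logarithmic factors, how small the score of such a sampler can be. The target is a positive α-Hölder density on a closed β-Hölder manifold of dimension $d\ge2$ and positive reach, with $\beta\ge2$ and $\alpha\le\beta-1$. The loss is the γ-Hölder integral probability metric, $0<\gamma\le1$. Suppose the score is learned from $n$ points and their exact normal spaces, and is bounded by $V\ge C\log n$. After exact nearest-point projection, the minimax risk is the known-geometry rate plus $V^{-2}n^{-(\beta-2+\gamma)/d}$, plus an explicit power of $V$ when $\beta<3$ or $\alpha<1$. The new sample-size term comes from curvature and is absent for curves. A corresponding lower bound in the network size holds even if the target is known. In a range of parameters, projecting onto an estimated manifold is polynomially more accurate than projecting onto the true one.

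## 1 INTRODUCTION

When data lie on a submanifold, the score of the noised distribution is of order $t^{-1/2}$ at small diffusion times $t$. A natural remedy is to add noise of size $\eta$ in the normal directions before training and to remove it afterwards by nearest-point projection (Keegan & Ruthotto, 2026). Anonymous (2027) gives a finite-sample theory for this procedure. With exact normals and exact projection, it attains

$$\varepsilon_n=n^{-1/2}+n^{-(\alpha+\gamma)/(2\alpha+d)}$$

up to logarithms, and this rate is optimal.

What can still be improved is the amount of regularization. That analysis takes $\eta\asymp n^{-1/(2\alpha+d)}$, so the normal score scale $1/\eta$ grows polynomially. Its networks are allowed even larger outputs, of order $\sqrt{(\log n)/t}$. Yet projection undoes normal noise up to an error $e^{-c/\eta^2}$, which suggests that a logarithmic score might suffice. We therefore ask: *how small can the score of a projected diffusion sampler be, if it is to keep the minimax rate?*

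The answer is governed by curvature. Consider a point at height $v$ above a unit cylinder, and wrinkle the cylinder by a small normal displacement $u$. The nearest point slides by about $v\,\partial_2u$ along the axis and by $\frac{v}{1+v}\,\partial_1u$ around it. A sampler can distribute its heights so that one of these coefficients averages to zero. It cannot cancel both, because

$$v-\frac{v}{1+v}=\frac{v^2}{1+v}\ge0 .$$

A score bounded by $V$ forces $\mathbb Ev^2\gtrsim V^{-2}$. An unresolved wrinkle of wavelength $r$ and height $r^\beta$ thus distorts the projected density by $V^{-2}r^{\beta-2}$, although every output lies exactly on the manifold.

Under the regularity conditions of Section 2, we prove the following.

- We find the minimax risk, up to logarithms, jointly in $n$ and $V\ge C\log n$, for scores trained on the sample and its normal spaces. The lower bound covers every perturbation, loss function and architecture.
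- For $d\ge2$ we prove a lower bound in the network size that holds for any training information. With the network budget of Anonymous (2027) and $\alpha=\beta-1$, the minimax rate requires $V\gtrsim\eta^{-1/2}$ up to logarithms.
- We show that the new sample-size term disappears when the output is projected onto an estimated manifold. For example, if $\beta=3$, $\alpha=2$, $\gamma=1$, $d\ge9$ and $V$ is a large multiple of $\log n$, the estimated projection attains the minimax rate and the true projection cannot.

**Related Work** Normal noise was used for normalizing flows by Horvat & Pfister (2023), and for diffusion models by Liu et al. (2025) and Keegan & Ruthotto (2026). These papers do not give minimax lower bounds. Rates without a constraint on the sampler are due to Aamari & Levrard (2019) for the support, and to Divol (2022) and Tang & Yang (2023) for the distribution. Tang & Yang (2024) analyze isotropic diffusion models.

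The closest work on the effect of projection is Chen & Slepčev (2026). Using the Jacobian of the tube, they show that isotropic smoothing at scale $\delta$ followed by projection has bias $O(\delta^2)$, for smooth manifolds and $C^3$ densities. That is an upper bound for one ambient law. Our question is how much distortion remains when the ambient law is chosen optimally. That scalar curvature enters the volume of a normal fiber goes back to Weyl (1939). An advantage of estimated over true nuisance parameters is familiar from propensity score weighting (Hirano et al., 2003), where it concerns the asymptotic variance.

## 2 PRELIMINARIES

Fix $1\le d<D$, $\beta\ge2$, $0<\alpha\le\beta-1$ and $0<\gamma\le1$. For integer $s$, the space $C^s$ consists of functions with $s$ bounded continuous derivatives. Otherwise it is the usual Hölder space.

### 2.1 Geometric and distributional setup

We collect all regularity constants in one number $\rho\le\rho_0$, where $\rho_0\le1/100$ depends only on $(d,D,\alpha,\beta)$. Write $P_T(z)$ and $P_N(z)$ for the orthogonal projections onto the tangent space $T_zM$ and the normal space $N_zM$.

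**Assumption 2.1 (Manifold).** *$M\subset B(0,1/\rho)\subset\mathbb R^D$ is a compact $d$-dimensional submanifold without boundary, with reach at least $2\rho$. For each $z\in M$ there is a map $\varphi_z:T_zM\cap B(0,\rho)\to N_zM$, with $\varphi_z(0)=0$ and $\|\varphi_z\|_{C^\beta}\le1/\rho$, such that $G_z(y)=z+y+\varphi_z(y)$ takes values in $M$ and covers $M\cap B(z,\rho)$.*

**Assumption 2.2 (Density).** *The law $p=f\,\mathrm{vol}_M$ satisfies $f\ge\rho$ and $\|f\circ G_z\|_{C^\alpha}\le1/\rho$ for all $z\in M$.*

Let $\mathcal P$ be the class of these laws. Constants may depend on $(d,D,\alpha,\beta,\gamma,\rho)$. The symbols $\widetilde O$ and $\lesssim_{\log}$ also hide powers of logarithms.

### 2.2 Hölder integral probability metrics

The loss is

$$d_\gamma(\mu,\nu)=\sup\Big\{\int g\,d(\mu-\nu):\ |g(x)-g(x')|\le\|x-x'\|^\gamma\Big\}.$$

### 2.3 Bounded scores and the reverse process

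Let $T\ge1$ and $V\ge1$. Let $\mathcal S_V$ be the set of Borel maps $S:\mathbb R^D\times[0,T]\to\mathbb R^D$ with $\|S(x,t)\|\le V$. Denote by $\mu^S$ the law of $Y_T$, where

$$dY_t=\{Y_t+2S(Y_t,T-t)\}\,dt+\sqrt2\,dB_t,\qquad Y_0\sim\mathcal N(0,I_D).\tag{1}$$

Other noise schedules and early stopping reduce to (1) by a deterministic change of time.

As in Anonymous (2027), the output map $\mathsf R_M$ equals the nearest-point projection $\Pi_M$ at distance less than $\rho$ from $M$. Elsewhere it equals an arbitrary fixed point $z_M\in M$. For $p\in\mathcal P$ with support $M$, put

$$\mathcal E(S,p)=d_\gamma\big((\mathsf R_M)_\#\mu^S,\,p\big).$$

The minimax risk is

$$\mathfrak R(n,V)=\inf_{\widehat S}\sup_{p\in\mathcal P}\mathbb E\,\mathcal E(\widehat S,p).$$

Here $\widehat S\in\mathcal S_V$ is any measurable, possibly randomized, function of $(Z_i,P_N(Z_i))_{i\le n}$, where the $Z_i$ are i.i.d. with law $p$. This is exactly the information used in training by the known-geometry estimator of Anonymous (2027).

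## 3 MAIN RESULTS

Define

$$\Lambda(V)=\mathbf 1_{\{d\ge2,\ \beta<3\}}\,V^{-\frac{\beta+3\gamma}{3-\beta}}+\mathbf 1_{\{\alpha<1\}}\,V^{-\frac{\alpha+\gamma}{1-\alpha}} .$$

### 3.1 Distribution estimation

**Theorem 3.1 (Minimax risk).** *There is a constant $C_0$ such that, for large $n$, $T=\log n$ and all $V\ge C_0\log n$,*

$$\Psi(n,V)\lesssim\mathfrak R(n,V)\lesssim_{\log}\Psi(n,V),\qquad \Psi(n,V)=\varepsilon_n+\mathbf 1_{\{d\ge2\}}V^{-2}n^{-\frac{\beta-2+\gamma}{d}}+\Lambda(V).$$

*The lower bound holds for all $V\ge1$ and $T\ge1$. The upper bound does not use the normal spaces.*

The term $\Lambda(V)$ persists when $p$ is known. Its first summand already occurs for a uniform distribution, so it is purely geometric.

Comparing the terms of $\Psi$ answers the question in the introduction.

**Corollary 3.2.** *Let $d\ge2$ and*

$$e_*=\max\Big\{0,\ \frac12\Big(\frac{\alpha+\gamma}{2\alpha+d}-\frac{\beta-2+\gamma}{d}\Big),\ \frac{(3-\beta)(\alpha+\gamma)}{(\beta+3\gamma)(2\alpha+d)},\ \frac{1-\alpha}{2\alpha+d}\Big\}.$$

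*Then $\mathfrak R(n,V)=\widetilde O(\varepsilon_n)$ for $V=C_0n^{e_*}\log n$, and this fails for $V=O(n^e)$ if $e<e_*$.*

Since $e_*<1/(2\alpha+d)$, the score scale $1/\eta$ of Anonymous (2027) can always be lowered polynomially. It can be made logarithmic exactly when $e_*=0$.

### 3.2 Network size

A *blockwise network* is a score that, on each of $K$ fixed time intervals, is a ReLU network of depth at most $L$ and width at most $W$, with at most $R$ nonzero parameters, each bounded by $B$.

**Theorem 3.3 (Size of the score class).** *Let $d\ge2$.*

1. *For large $N$, every family $\mathcal F\subset\mathcal S_V$ with at most $e^N$ members satisfies*
$$\sup_{p\in\mathcal P}\inf_{S\in\mathcal F}\mathcal E(S,p)\gtrsim N^{-\frac{\alpha+\gamma}{d}}+V^{-2}N^{-\frac{\beta-2+\gamma}{d}}+\Lambda(V).\tag{2}$$
*If $V\ge C_0\log N$ and $T=C_0\log N$, some such family attains (2) up to a power of $\log N$.*

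2. *Fix $A>0$, and suppose that $K,L,\log W,\log B,T\le(\log n)^A$ and $1\le R,V\le n^A$. For large $n$, the blockwise networks in $\mathcal S_V$ satisfy (2) with $N=R(\log n)^{A'}$, where $A'$ depends only on $A$.*

The budget in Anonymous (2027) is $R=\widetilde O(n^{d/(2\alpha+d)})$. With this budget, the rate $\widetilde O(\varepsilon_n)$ requires

$$V\gtrsim_{\log}n^{\frac{\alpha+2-\beta}{2(2\alpha+d)}},$$

however the network is trained. For $\alpha=\beta-1$ the right side is $\eta^{-1/2}$, for every $\beta\ge2$ and $d\ge2$.

### 3.3 Estimated geometry

**Theorem 3.4 (Estimated projection).** *In the setting of the upper bound in Theorem 3.1, the same $\widehat S$ and a manifold $\widehat M$ built from $Z_1,\dots,Z_n$ satisfy, uniformly over $\mathcal P$,*

$$\mathbb E\,d_\gamma\big((\mathsf R_{\widehat M})_\#\mu^{\widehat S},p\big)\lesssim_{\log}\varepsilon_n+n^{-\beta\gamma/d}+\Lambda(V),$$

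$$\mathbb E\,d_\gamma\big((\mathsf R_M\circ\mathsf R_{\widehat M})_\#\mu^{\widehat S},p\big)\lesssim_{\log}\varepsilon_n+\Lambda(V).$$

The sampler can compensate for the curvature of $\widehat M$, which it knows. Even when $\Pi_M$ is available, it can therefore pay to project onto $\widehat M$ first.

**Remark 3.5.** The lower bounds in Theorems 3.1 and 3.3(1) use the constraint on $S$ only through Lemma B.1. That lemma holds for any bounded $S$ with $\mathbb E\|S(Y_t,T-t)\|\le V$ for $T-1\le t\le T$. Rare large values of the score do not help.

## 4 EXAMPLES

Table 1 evaluates the theorems for the 1-Wasserstein distance.

Table 1: $\gamma=1$, with logarithms omitted. The last column is a necessary value of $V$ under the network budget of Anonymous (2027).

| $(d,\beta,\alpha)$ | $\mathfrak R(n,V)$ | $1/\eta$ | Least $V$ for rate $\varepsilon_n$ | With network budget |
|---|---|---|---|---|
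| $(1,2,1)$ | $n^{-1/2}$ | $n^{1/3}$ | $1$ | not covered |
| $(2,2,1)$ | $n^{-1/2}+V^{-5}$ | $n^{1/4}$ | $n^{1/10}$ | $n^{1/8}$ |
| $(2,3,2)$ | $n^{-1/2}$ | $n^{1/6}$ | $1$ | $n^{1/12}$ |
| $(12,3,2)$ | $n^{-3/16}+V^{-2}n^{-1/6}$ | $n^{1/16}$ | $n^{1/96}$ | $n^{1/32}$ |

Now take $\beta=3$, $\alpha=2$, $\gamma=1$ and $V=C_0\log n$. For $d\ge2$, every estimator followed by the true projection has worst-case risk at least $cn^{-2/d}/\log^2n$. The estimated projection gives $\widetilde O(n^{-3/(d+4)})$, which is polynomially smaller for $d\ge9$.

## 5 DISCUSSION AND FUTURE WORK

Nearest-point projection removes normal noise, but its Jacobian involves the second derivatives of the manifold. A sampler with a small score must learn and store those derivatives, and our bounds quantify both costs.

Our upper bounds use a minimum-distance estimator and a plug-in score, with no claim of computational efficiency. We have not shown that denoising score matching attains them. The bound (2) is sharp among arbitrary finite families, and we leave open whether ReLU networks attain it. The logarithmic factors are also open.

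# APPENDIX

**Overview.** Section A lists standard geometric facts. Section B proves the lower bounds on a wrinkled cylinder. Section C proves the upper bounds with a curvature-corrected thickening. Section D proves the supporting lemmas.

## A GEOMETRIC FACTS

Let $M$ be the support of a law in $\mathcal P$, and let $\mathcal W_v$ be its shape operator in the normal direction $v$. This operator is linear in $v$, and $\|\mathcal W_v\|\le\|v\|/(2\rho)$.

- **(F1)** $\Pi_M$ is 2-Lipschitz on the $\rho$-tube. For $v\in N_zM$ with $\|v\|<2\rho$, we have $\Pi_M(z+v)=z$ (Federer, 1959, Theorem 4.8).
- **(F2)** On the tube, $\nabla\Pi_M(z+v)=(I-\mathcal W_v)^{-1}P_T(z)$ (Leobacher & Steinicke, 2021). Lebesgue measure there is $\det(I-\mathcal W_v)\,dv\,d\mathrm{vol}_M(z)$ (Weyl, 1939).
- **(F3)** The assumptions give $\mathrm{vol}(M)\asymp1$ and $\mathrm{vol}(M\cap B(z,s))\asymp s^d$ for $z\in M$, $s\le\rho$. Hence $M$ has an $s$-net of $O(s^{-d})$ points.

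We write $E^s$ for the closed $s$-neighborhood of a set $E$, and $\|\nu\|_{\rm TV}$ for the total variation norm of a signed measure. A function bounded by $C$ with Lipschitz constant $C/r$ has γ-Hölder constant $O(r^{-\gamma})$.

## B PROOF OF THE LOWER BOUNDS

### B.1 Wrinkled cylinders

Let $M_0\subset\mathbb R^{d+1}\subset\mathbb R^D$ be the hypersurface

$$x_1^2+x_2^2+\Theta(x_3,\dots,x_{d+1})=1,$$

where $\Theta\ge0$ is smooth, convex, coercive, and zero on $[-4,4]^{d-1}$. For $d=1$, take the unit circle. Let $p_0=f_0\mathrm{vol}_{M_0}$ be the uniform law. For $y\in[-3,3]^d$ and $(v,w)\in\mathbb R\times\mathbb R^{D-d-1}$ of norm at most $1/2$, use the coordinates

$$X(y,v,w)=\big((1+v)\cos y_1,\ (1+v)\sin y_1,\ y_2,\dots,y_d,\ w\big).$$

This point is at distance $\|(v,w)\|$ from $M_0$. Put

$$\mathcal U=\{X(y,v,w):y\in[-2,2]^d,\ \|(v,w)\|<\rho\}.$$

Let $\Sigma$ be the subset of $\overline{\mathcal U}$ on which $v=0$ or $\|(v,w)\|=\rho$. It is a union of compact pieces of smooth hypersurfaces of $\mathbb R^D$.

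A bounded drift can create neither thin layers nor fast oscillations.

**Lemma B.1.** *Let $S\in\mathcal S_V$.*

*(i) For $0<\epsilon\le1/V$, we have $\mu^S(\Sigma^\epsilon)\le C\epsilon V\log\big(e/(\epsilon V)\big)$.*

*(ii) Let $\zeta$ be smooth and supported in $[-1,1]^d$, and let $b$ be Borel with $|b|\le1$. For $0<s\le1$ and $k\le d$,*
$$\Big|\int_{\mathcal U}\zeta(y)\,b(v)\,e^{iy_k/s}\,d\mu^S\Big|\le C_\zeta Vs.$$

For smooth $u$ supported in $[-1,1]^d$, obtain $M_u$ from $M_0$ by moving $X(y,0,0)$ to $X(y,u(y),0)$. Let $p_u$ be the image of $p_0$ under this map.

If $\|u\|_{C^\beta}$ is small, the map extends to an ambient diffeomorphism that is $C^\beta$-close to the identity. The reach then stays bounded below (Federer, 1959, Theorem 4.19), and the charts stay bounded in $C^\beta$. The Jacobian is a smooth function of $(u,\nabla u)$, so it is bounded in $C^{\beta-1}$. Thus, for $\rho_0$ small, both $p_u$ and the uniform law on $M_u$ belong to $\mathcal P$.

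For $x=X(y,v,w)\in\mathcal U$, write $\Pi_{M_u}(x)=X(y',u(y'),0)$. Set

$$A_v=\mathrm{diag}\Big(\frac v{1+v},v,\dots,v\Big).$$

**Lemma B.2.** *Let $0<r\le1$, and let $\psi:\mathbb R^d\to[0,1]$ be $C/r$-Lipschitz. Suppose that, pointwise,*
$$r^{-2}|u|+r^{-1}\|\nabla u\|+\|\nabla^2u\|\le C\kappa\psi^2.$$
*If $\kappa$ is small enough, then on $\mathcal U$*

$$\|y'-y\|\lesssim\kappa r\,\psi(y)^2(|v|+r),\qquad \|y'-y-A_v\nabla u(y)\|\lesssim\kappa^2r\,\psi(y)^4(v^2+r^2).$$

We view a function $g(y)$ supported in $[-1,1]^d$ as a function on $M_u$, equal to zero off the coordinate patch. Then $\int g\,dp_u=f_0\int g\,dy$, whatever $u$ is.

Suppose that $|g|\le C$, $\|\nabla g\|\le C/r$ and $g(z_{M_u})=0$. Suppose also that $\|u\|_\infty\le\epsilon\le\min(\rho/2,1/V)$. The functions $g\circ\mathsf R_{M_u}$ and $\mathbf 1_{\mathcal U}\,g(y')$ can differ only on $\Sigma^\epsilon$. By Lemma B.1(i), every $p\in\mathcal P$ with support $M_u$ satisfies

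$$\Big|\int_{\mathcal U}g(y')\,d\mu^S-\int g\,dp\Big|\le Cr^{-\gamma}\mathcal E(S,p)+C\epsilon V\log\frac e{\epsilon V}.\tag{B.1}$$

The last term is absent when $u=0$.

### B.2 One sampler fits few manifolds

Let $d\ge2$. Tile $[-1,1]^d$ by $J=(2/r)^d$ cubes of side $r$, with centers $y^{(j)}$. Fix smooth $[0,1]$-valued functions $\psi_0\not\equiv0$ and $\zeta_0$ such that

$$\operatorname{supp}\psi_0\subset[-\tfrac15,\tfrac15]^d,\qquad \zeta_0=1\text{ on }[-\tfrac14,\tfrac14]^d,\qquad\operatorname{supp}\zeta_0\subset[-\tfrac13,\tfrac13]^d.$$

Put $\psi_j(y)=\psi_0((y-y^{(j)})/r)$, and define $\zeta_j$ likewise. Let

$$(e_0,e_1,e_2,e_3,e_4)=\Big(0,\ \cos\frac{y_1}r,\ \sin\frac{y_1}r,\ \cos\frac{y_2}r,\ \sin\frac{y_2}r\Big).$$

For $\omega\in\{0,\dots,4\}^J$, set

$$u_\omega=\kappa r^2\sum_{j=1}^J\psi_j^4e_{\omega_j},\qquad\kappa=\kappa_0r^{\beta-2},\qquad p_\omega=p_{u_\omega}.$$

Since $\|u_\omega\|_{C^\beta}\le C\kappa_0$, we have $p_\omega\in\mathcal P$ for a small constant $\kappa_0$.

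**Proposition B.3.** *Let $r\le r_0$, $1\le V\le r^{-1/2}$ and $S\in\mathcal S_V$. Fix at most $J/4$ coordinates of $\omega$, and draw the others independently and uniformly. Then*

$$\mathbb P\big\{\mathcal E(S,p_\omega)<cV^{-2}r^{\beta-2+\gamma}\big\}\le e^{-J/160}.$$

*Proof.* Let $\mu$ be the restriction of $\mu^S$ to $\mathcal U$, and put $I_j=\int\psi_j^4v^2\,d\mu$. We use Lemma B.2 with $\psi=\sum_j\psi_j$, and (B.1) with $\epsilon=\kappa r^2$. For small $r_0$, the last term of (B.1) is at most

$$\delta:=C\kappa Vr^2\log(1/r)\le C\kappa V^{-2}r^{1/2}\log(1/r).\tag{B.2}$$

Whenever we apply (B.1) to a sum over cells, we omit the cell, if any, whose $\zeta_j$ is nonzero at $z_{M_{u_\omega}}$.

*Step 1: many cells are thick.* We may assume that $\mathcal E(S,p_{\omega^\circ})\le c_1r^\gamma$ for some $\omega^\circ$, since otherwise the event is empty for $c\le c_1$. Write $f_0\int\psi_j^4\,dy=c_2/J$.

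Apply (B.1) on $M_{u_{\omega^\circ}}$ to $g=\sum_j\pm\psi_j^4$, for which $|g(y')-g(y)|\le C\kappa$. Then remove the set $\{|v|\le c_3/V\}$ by Lemma B.1(i). Summing over all cells but at most one, we get

$$\sum_j\Big|\int_{|v|>c_3/V}\psi_j^4\,d\mu-\frac{c_2}J\Big|\le C\big(c_1+\kappa_0+c_3\log(e/c_3)\big)\le\frac{c_2}8,$$

provided $c_1,\kappa_0,c_3$ are small. At most $J/4+1$ of the $J$ integrals are therefore below $c_2/(2J)$. So there is a set $\mathcal J$ of at least $J/2$ cells, depending only on $S$, on which

$$I_j\ge\frac{c_4}{JV^2}.\tag{B.3}$$

*Step 2: every cell has a bad symbol.* By Lemma B.2, $y'=y$ unless $y$ lies in the support of some $\psi_j$. In that case the segment $[y,y']$ stays in $\{\zeta_j=1\}$. For $1\le a\le4$, Taylor's formula and Lemma B.2 give

$$(\zeta_je_a)(y')-(\zeta_je_a)(y)=\kappa r^2\,\nabla e_a^\top A_v\nabla(\psi_j^4e_{\omega_j})+O\big(\kappa^2\psi_j^4(v^2+r^2)\big),\tag{B.4}$$

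with the right side evaluated at $y$. Define

$$\ell_{j,a}=\kappa r^2\int\nabla e_a^\top A_v\nabla(\psi_j^4e_a)\,d\mu .$$

Since $e_1^2+e_2^2=e_3^2+e_4^2=1$, the terms containing $\nabla\psi_j$ cancel within each pair. Hence

$$(\ell_{j,3}+\ell_{j,4})-(\ell_{j,1}+\ell_{j,2})=\kappa\int\psi_j^4\Big(v-\frac v{1+v}\Big)d\mu\ \ge\ \frac{\kappa I_j}2.$$

Choose $a_j$ with $|\ell_{j,a_j}|\ge\kappa I_j/8$. Put $g_j=\zeta_je_{a_j}$ and

$$b_j=\int g_j(y)\,d\mu-f_0\int g_j\,dy.$$

If $|b_j|\ge\kappa I_j/16$, set $\omega_j^*=0$. Otherwise set $\omega_j^*=a_j$, and note that then $|b_j+\ell_{j,a_j}|\ge\kappa I_j/16$. The symbols $\omega_j^*$ depend only on $S$. For small $\kappa_0$, (B.4) shows that $\omega_j=\omega_j^*$ implies

$$\Big|\int g_j(y')\,d\mu-\int g_j\,dp_\omega\Big|\ge\frac{\kappa I_j}{32}-\kappa r^2\int\psi_j^4\,d\mu,\tag{B.5}$$

whatever the other coordinates of $\omega$ are.

*Step 3: summation.* At least $J/4$ cells of $\mathcal J$ carry random symbols, and each equals $\omega_j^*$ with probability $1/5$. By Chernoff's bound, there are at least $J/40$ matches outside an event of probability $e^{-J/160}$.

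Apply (B.1) to $\sum\pm g_j$ over the matching cells, with signs that make the discrepancies add. By (B.3) and (B.5),

$$Cr^{-\gamma}\mathcal E(S,p_\omega)\ge c\kappa V^{-2}-\kappa r^2-\delta .$$

By (B.2) and $V^2\le1/r$, the first term dominates when $r_0$ is small. ∎

### B.3 The approximation floor

**Proposition B.4.** *For each $V\ge1$ there is $p\in\mathcal P$ with $\inf_{S\in\mathcal S_V}\mathcal E(S,p)\gtrsim\Lambda(V)$.*

*Proof.* It suffices to treat each summand of $\Lambda$ separately. Let $\chi$ be a smooth cutoff that is even in $y_1$, supported in $[-1,1]^d$, and equal to one on $[-\frac12,\frac12]^d$. Fix two nonzero smooth $[0,1]$-valued functions with disjoint supports in $(-\frac12,\frac12)^d$. For the manifold $M$ under consideration, let $\zeta$ be one of them that vanishes at $z_M$. Again $\mu=\mu^S|_{\mathcal U}$.

*The case $d\ge2$, $\beta<3$.* Put $s=c_1V^{-3/(3-\beta)}$ and $\kappa=\kappa_0s^{\beta-2}$, so that $Vs\le c_1$. Take

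$$u=\kappa s^2\chi\Big(\cos\frac{y_1}s+\cos\frac{y_2}s\Big),\qquad g=\zeta\Big(\cos\frac{y_2}s-\cos\frac{y_1}s\Big).$$

Let $p$ be uniform on $M_u$. Its density in the coordinate $y$ is $f_0+O(s^2)$, so $\int g\,dp=O(s)$.

On the segment $[y,y']$ we have $s\|\nabla g\|+s^2\|\nabla^2g\|\lesssim\zeta(y)+s$. Lemma B.2, with $r=s$ and $\psi=1$, gives

$$g(y')=g(y)+\frac{\kappa\zeta}2\Big[\frac{v^2}{1+v}+\frac v{1+v}\cos\frac{2y_1}s-v\cos\frac{2y_2}s\Big]+O(\kappa^2\zeta v^2+s).$$

By Lemma B.1(ii), $g(y)$ and both cosine terms have integrals $O(Vs)$. The last term of (B.1), with $\epsilon=s^2$, is also $O(Vs)$. Thus, for small $\kappa_0$,

$$Cs^{-\gamma}\mathcal E(S,p)\ge\frac\kappa4\int\zeta v^2\,d\mu-CVs .$$

Applying (B.1) to $\zeta$ with $r=1$ gives $\int\zeta\,d\mu\ge c-C\mathcal E(S,p)-CVs$. So either $\mathcal E(S,p)$ exceeds a constant, or Lemma B.1(i) yields $\int\zeta v^2\,d\mu\ge cV^{-2}$. In the second case,

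$$Cs^{-\gamma}\mathcal E(S,p)\ge\big(c\kappa_0c_1^{\beta-3}-C\big)Vs .$$

For small $c_1$ we obtain $\mathcal E(S,p)\gtrsim Vs^{1+\gamma}\asymp V^{-(\beta+3\gamma)/(3-\beta)}$.

*The case $\alpha<1$.* Put $s=c_1V^{-1/(1-\alpha)}$. On $M_0$ take

$$f=f_0\big(1+\kappa_0s^\alpha\chi\sin(y_1/s)\big),\qquad g=\zeta\sin(y_1/s).$$

Then $\int g\,dp\ge c\kappa_0s^\alpha-Cs$, whereas $\int g\,d\mu=O(Vs)$ by Lemma B.1(ii). Since $s^\alpha=c_1^{\alpha-1}Vs$, (B.1) gives $\mathcal E(S,p)\gtrsim s^{\alpha+\gamma}$ for small $c_1$. ∎

### B.4 Completion of the lower bounds

*The density terms.* These are classical (Tang & Yang, 2023), and we check them on the fixed manifold $M_0$, where the normal spaces carry no extra information. Let $\phi_j$ be rescaled copies, one per cell, of a smooth bump with integral zero. For $\omega\in\{0,1\}^J$ and $b\le cr^\alpha$, the laws

$$q_\omega=\Big(1+b\sum_j\omega_j\phi_j\Big)p_0$$

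belong to $\mathcal P$. Testing against $\sum_j(\omega_j-\omega'_j)\phi_j$ gives

$$d_\gamma(q_\omega,q_{\omega'})\gtrsim b\,r^{\gamma+d}\,\|\omega-\omega'\|_1.$$

Neighbors have $\chi^2$-divergence $O(b^2r^d)$. Assouad's lemma (Tsybakov, 2009) therefore gives risk at least $cb\,r^\gamma$ when $nb^2r^d\le c$. The choices $r\asymp n^{-1/(2\alpha+d)}$, $b\asymp r^\alpha$ and $r=1$, $b\asymp n^{-1/2}$ yield $\varepsilon_n$.

For a finite family, take $J\asymp N$ with $J\ge320N$, and $b\asymp r^\alpha$. The Varshamov–Gilbert bound supplies $2^{J/8}>e^N$ of the $q_\omega$ at mutual distance at least $cr^{\alpha+\gamma}$. Two of them share a best score in $\mathcal F$, which gives the first term of (2).

*The curvature term.* Choose $J\asymp n$ with $J\ge4n$ for Theorem 3.1, and $J\asymp N$ with $J\ge320N$ for Theorem 3.3. If $V>r^{-1/2}$, then $V^{-2}r^{\beta-2+\gamma}\le r^{\alpha+\gamma}$, and the density term already dominates. Assume $V\le r^{-1/2}$, and draw $\omega$ uniformly from $\{0,\dots,4\}^J$.

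For Theorem 3.1, generate $Z_i\sim p_\omega$ as the image of an independent $U_i\sim p_0$. Condition on the $U_i$, on the estimator's own randomness, and on the symbols of the at most $n\le J/4$ cells they visit. This determines the $Z_i$ and their normal spaces, and hence $\widehat S$. The remaining symbols are still independent and uniform. Proposition B.3 bounds the Bayes risk below by $cV^{-2}r^{\beta-2+\gamma}$.

For Theorem 3.3(1), take a union bound over $\mathcal F$. Since $e^Ne^{-J/160}<1$, some $\omega$ is bad for every $S\in\mathcal F$. In both theorems, Proposition B.4 supplies $\Lambda(V)$.

*Networks.* We use the usual covering argument (Schmidt-Hieber, 2020). Take two networks with the same architecture and sparsity pattern, whose parameters differ by at most $\delta$. By induction over the layers, their outputs differ by at most

$$\delta\,[C(B+1)(W+1)]^{L+1}(1+\|x\|+t).$$

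Under (1), $\mathbb E\|Y_t\|^2\le Ce^{2T}V^2$. By Girsanov's theorem and Pinsker's inequality, the two output laws are within $\delta\exp((\log n)^{A_1})$ in total variation, where $A_1$ depends only on $A$.

Choose $\delta$ to make this $\exp(-\log^2n)$. From each parameter cube of side $\delta$ that contains a member of $\mathcal S_V$, keep one such member. The resulting family has log-cardinality at most $R(\log n)^{A'}$. Apply (2) to it. The covering error is negligible because the right side of (2) is at least a negative power of $n$. ∎

## C PROOF OF THE UPPER BOUNDS

### C.1 Comparing two fitted laws

Say that $M$ *$r$-fits* a finite set $E$ if $M\subset E^r$ and $E\subset M^{r^\beta}$. Call $p,p'\in\mathcal P$ *$r$-matched* if their supports $M,M'$ both $r$-fit a common set. Throughout, $r$ is small, $\theta=r^{\beta-1}$, and $\pi=\Pi_M|_{M'}$.

The next lemma is a sampling inequality of the kind behind local polynomial manifold estimators (Aamari & Levrard, 2019).

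**Lemma C.1.** *Let $p,p'$ be $r$-matched. Near each $z\in M$, the manifold $M'$ is the graph of a map $\varphi'$ over a ball of fixed radius in $T_zM$, with $\|\varphi'\|_{C^\beta}\le C$ and*

$$\|\nabla^k(\varphi'-\varphi_z)(0)\|\lesssim r^{\beta-k},\qquad k=0,1,2.$$

*The map $\pi:M'\to M$ is a bijection with Jacobian $1+O(\theta)$, and $\pi^{-1}(z)=z+\varphi'(0)$.*

Let $(\Gamma_{s,i})_i$ be the multilinear hat functions of the lattice $s\mathbb Z^D$. They form a partition of unity. For $h=2^{-m}$, define a multiscale distance, in the spirit of Niles-Weed & Berthet (2022), by

$$\mathsf D_h(\mu,\nu)=\sum_{k=0}^m2^{-k\gamma}\sum_i\Big|\int\Gamma_{2^{-k},i}\,d(\mu-\nu)\Big|.$$

**Lemma C.2.** *If $p,p'$ are $r$-matched and $r\le h\le c$, then $d_\gamma(\pi_\#p',p)\lesssim\mathsf D_h(p,p')+h^{\alpha+\gamma}$.*

**Lemma C.3.** *Let $\mu$ have a $V/2$-Lipschitz log-density and second moment at most $C$. Then some $S\in\mathcal S_V$ satisfies $\|\mu^S-\mu\|_{\rm TV}\lesssim e^{-T}+\sqrt T\,e^{-cV^2}$.*

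### C.2 A curvature-corrected thickening

In this section $\eta$ is a free small parameter.

**Proposition C.4.** *For $p'\in\mathcal P$ with support $M'$ and $\eta\le\eta_0$, there are laws $\mu'$ on $\mathbb R^D$ and $\tilde p$ on $M'$ with the following properties.*

*(a) $\mu'$ has a $C_1/\eta$-Lipschitz log-density and second moment at most $C$.*

*(b) $\|(\mathsf R_{M'})_\#\mu'-\tilde p\|_{\rm TV}\lesssim e^{-c/\eta}$ and $d_\gamma(\tilde p,p')\lesssim\Lambda(1/\eta)$.*

*(c) If $p,p'$ are $r$-matched and $r\le\eta$, then*
$$d_\gamma\big((\mathsf R_M)_\#\mu',\pi_\#\tilde p\big)\lesssim r^{\beta-1+\gamma}+\eta^2r^{\beta-2+\gamma}+e^{-c/\eta}.$$
*For $d=1$, the left side is also $O(\theta+e^{-c/\eta})$.*

*Proof. Step 1: fiber volumes.* Let $k(v)=c_\eta e^{-\|v\|/\eta}\mathbf 1_{\{\|v\|<\rho/2\}}$ be a probability density on each normal space. Put

$$\Omega_M(z)=\int_{N_zM}k(v)\det(I-\mathcal W_v)\,dv .$$

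The terms that are odd in $v$ integrate to zero. Thus $\Omega_M\equiv1$ for $d=1$. In general, $(\Omega_M-1)/\eta^2$ is a polynomial with bounded coefficients in the second fundamental form. In a graph chart, it is a uniformly smooth function of the first two derivatives of the chart. Therefore

$$|\Omega_M(z_1)-\Omega_M(z_2)|\lesssim\eta^2\|z_1-z_2\|^{(\beta-2)\wedge1}.\tag{C.1}$$

For matched laws, Lemma C.1 also gives

$$|\Omega_M\circ\pi-\Omega_{M'}|\lesssim\eta^2r^{\beta-2}.\tag{C.2}$$

*Step 2: the correction.* Let $f'$ be the density of $p'$, and put $a_*=f'/\Omega_{M'}\asymp1$. Set

$$s=\max\big\{\mathbf 1_{\{\alpha<1\}}\eta^{1/(1-\alpha)},\ \mathbf 1_{\{d\ge2,\ \beta<3\}}\eta^{3/(3-\beta)}\big\}.$$

By (C.1) and the regularity of $f'$,

$$|a_*(z_1)-a_*(z_2)|\lesssim\max(\|z_1-z_2\|,s)/\eta.\tag{C.3}$$

If $s=0$, let $a=a_*$. Otherwise let $a=\sum_ia_i\Gamma_{s,i}$, where $a_i$ is the average of $a_*$ with respect to $\Gamma_{s,i}\Omega_{M'}\mathrm{vol}_{M'}$. Hats that vanish on $M'$ are omitted.

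By (C.3), $|a_*-a_i|\lesssim s/\eta$ on the part of $M'$ within distance $O(s)$ of the $i$th hat. Since the hats are $C/s$-Lipschitz and sum to one, $a$ is $C/\eta$-Lipschitz at distances below $s$. At larger distances the same bound follows from (C.3). Also $a\asymp1$.

Put $\tilde p=a\,\Omega_{M'}\mathrm{vol}_{M'}$, which has mass one. Let $z_i$ be the center of the $i$th hat. For $g$ with γ-Hölder constant one,

$$\int g\,d(p'-\tilde p)=\sum_i\int\big(g-g(z_i)\big)(a_*-a_i)\,\Gamma_{s,i}\,\Omega_{M'}\,d\mathrm{vol}_{M'}\lesssim\frac{s^{1+\gamma}}\eta\le\Lambda(1/\eta).$$

Extend $a\circ\Pi_{M'}$ from the $\rho$-tube to a function $\bar a$ on $\mathbb R^D$ with the same bounds and Lipschitz constant. Let $\mu'$ be the normalization of

$$c_\eta\,\bar a(x)\,e^{-\mathrm{dist}(x,M')/\eta}\,dx .$$

By (F2), this measure has mass one on the $\rho/2$-tube, and that part projects exactly to $\tilde p$. Its mass at distance at least $\rho/4$ from $M'$ is $O(e^{-c/\eta})$. This proves (a) and (b).

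*Step 3: total variation after the true projection.* Let $\nu=(\mathsf R_M)_\#\mu'-\pi_\#\tilde p$. Take $z\in M$, $z'=\pi^{-1}(z)$, and $v\in N_zM$ with $\|v\|<\rho/2$. Lemma C.1 gives $\mathrm{dist}(z+v,M')=\|v\|+O(r^\beta)$.

The point $z+v$ is within $O(r^\beta+\theta\|v\|)$ of the normal fiber of $M'$ at $z'$. By (F1) and $r\le\eta$,

$$\bar a(z+v)=a(z')+O(\theta+\theta\|v\|/\eta),\qquad e^{-\mathrm{dist}(z+v,M')/\eta}=e^{-\|v\|/\eta}\big(1+O(\theta)\big).$$

Integrate over the fiber using (F2). Up to total variation $O(e^{-c/\eta})$, the law $(\mathsf R_M)_\#\mu'$ has density $a(z')\Omega_M(z)+O(\theta)$. The density of $\pi_\#\tilde p$ is $a(z')\Omega_{M'}(z')+O(\theta)$. By (C.2),

$$\|\nu\|_{\rm TV}\lesssim\theta+\mathbf 1_{\{d\ge2\}}\eta^2r^{\beta-2}+e^{-c/\eta}.\tag{C.4}$$

This proves the claim for $d=1$.

*Step 4: cancellation against smooth functions.* Up to total variation $O(e^{-c/\eta})$, a draw from $\mu'$ is $x=z'+v$. Here $z'\sim\tilde p$, and $v\in N_{z'}M'$ has conditional density $k(v)\det(I-\mathcal W'_v)/\Omega_{M'}(z')$, with $\mathcal W'$ the shape operator of $M'$. Since $k$ is even and the determinant is $1+O(\|v\|)$,

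$$\|\mathbb E[v\mid z']\|+\mathbb E\big[\|v\|^2\mid z'\big]\lesssim\eta^2 .$$

Let $z=\pi(z')$, and let $t=P_T(z)v$ be the component of $v$ tangent to $M$. The linear map $v\mapsto t$ has norm $O(\theta)$ on $N_{z'}M'$. The point $x-t$ lies on the normal fiber of $M$ at $z$, so it projects to $z$. On the segment from $x-t$ to $x$, (F2) gives $\nabla\Pi_M=P_T(z)+O(\|v\|+r^\beta)$. Hence

$$\Pi_M(x)-z=t+O\big(\theta\|v\|(\|v\|+r^\beta)\big).$$

Given $z'$, this displacement has mean $O(\theta\eta^2)$ and second moment $O(\theta^2\eta^2)$.

Let $g$ have γ-Hölder constant one and $g(0)=0$. Let $g_r$ be its ambient mollification at scale $r$. Then $|g-g_r|\lesssim r^\gamma$ and $\|\nabla^jg_r\|\lesssim r^{\gamma-j}$ for $j=1,2$. Taylor's formula and $\theta\le r$ give

$$\Big|\int g_r\,d\nu\Big|\lesssim r^{\gamma-1}\theta\eta^2+r^{\gamma-2}\theta^2\eta^2+e^{-c/\eta}\lesssim\eta^2r^{\beta-2+\gamma}+e^{-c/\eta}.$$

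Finally, $|\int(g-g_r)\,d\nu|\lesssim r^\gamma\|\nu\|_{\rm TV}$, and (C.4) completes the proof. ∎

### C.3 Completion of the upper bounds

Given $V$ and $r$, take $\eta=\max(2C_1/V,r)$. Let $S(p')\in\mathcal S_V$ be the score obtained from Proposition C.4 and Lemma C.3. We have

$$\Lambda(1/\eta)\lesssim\Lambda(V)+r^{\alpha+\gamma},\qquad\eta^2r^{\beta-2+\gamma}\lesssim V^{-2}r^{\beta-2+\gamma}+r^{\alpha+\gamma}.$$

Recall that $\pi$ is 2-Lipschitz. For $r$-matched $p,p'$ and $r\le h\le c$, Lemma C.2 and Proposition C.4(b) give

$$d_\gamma(\pi_\#\tilde p,p)\lesssim\mathsf D_h(p,p')+h^{\alpha+\gamma}+\Lambda(V).\tag{C.5}$$

Proposition C.4(c) then gives

$$\mathcal E(S(p'),p)\lesssim\mathsf D_h(p,p')+h^{\alpha+\gamma}+V^{-2}r^{\beta-2+\gamma}+\Lambda(V)+\xi,\tag{C.6}$$

where $\xi=e^{-c/\eta}+e^{-T}+\sqrt Te^{-cV^2}$. For $d=1$, the third term may be replaced by $\theta$.

*Theorem 3.1.* Let $r=(C\log n/n)^{1/d}$, and let $h\asymp n^{-1/(2\alpha+d)}$ be dyadic. Then $r\le h$ for large $n$. Let $p_n$ be the empirical law and $E=\{Z_1,\dots,Z_n\}$.

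Fix a sequence that is dense in $\mathcal P$ for the sum of $d_1$ and the Hausdorff distance between supports. Among its members whose support $r$-fits $E$, let $\widehat p$ be the first that minimizes $\mathsf D_h(\cdot,p_n)$ to within $1/n$. If no member fits, take the first one. Let $\widehat M$ be the support of $\widehat p$, and put $\widehat S=S(\widehat p)$. These choices are measurable because the sequence is countable.

By (F3) and a union bound, $M\subset E^{r/2}$ with probability at least $1-1/n$. On this event, $M$ and the supports of all members close enough to $p$ will $r$-fit $E$. Hence $p$ and $\widehat p$ are $r$-matched, and

$$\mathsf D_h(\widehat p,p)\le2\mathsf D_h(p_n,p)+1/n.$$

Only $O(2^{kd})$ hats of level $k$ meet $M$. The Cauchy–Schwarz inequality therefore gives

$$\mathbb E\,\mathsf D_h(p_n,p)\lesssim n^{-1/2}\sum_{k\le m}2^{k(d/2-\gamma)}\lesssim\varepsilon_n\log n .$$

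For large $C_0$ we have $\xi\lesssim1/n$. The loss is bounded, so the exceptional event contributes $O(1/n)$. For $d=1$ we have $\theta\le r\lesssim n^{-1/2}$. Now (C.6) proves the theorem.

*Theorem 3.4.* Work on the same event. By Proposition C.4(b), $(\mathsf R_{\widehat M})_\#\mu^{\widehat S}$ is within $O(\xi)$ of $\tilde p$ in total variation. Since $\mathsf R_M=\pi$ on $\widehat M$, the second claim follows from (C.5). The first follows on adding $d_\gamma(\tilde p,\pi_\#\tilde p)\lesssim r^{\beta\gamma}$.

*Theorem 3.3(1).* Let $h=r$ be dyadic. To each $p\in\mathcal P$ assign a record with two parts:

- an $r/2$-net of $M$ with $O(r^{-d})$ points, rounded to a lattice of mesh $r^\beta/(2\sqrt D)$;
- the $O(r^{-d})$ nonzero numbers $\int\Gamma_{2^{-k},i}\,dp$ with $2^{-k}\ge r$, together with their indices, rounded to multiples of $r^{d+\alpha+\gamma}$.

There are at most $\exp(Cr^{-d}\log(1/r))$ records. This is at most $e^N$ for a suitable $r\asymp(\log N/N)^{1/d}$. Two laws with the same record are $r$-matched and satisfy $\mathsf D_r(p,p')\lesssim r^{\alpha+\gamma}$.

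Choose one $p'$ for each record that occurs, and let $\mathcal F$ consist of the scores $S(p')$. For large $C_0$ we have $\xi\lesssim r^{\alpha+\gamma}$, and (C.6) gives the claim. ∎

## D PROOF OF TECHNICAL LEMMAS

### D.1 Proof of Lemma B.1

We use the standard Duhamel comparison with the driftless process. Let $H_\sigma$ denote convolution with $\mathcal N(0,\sigma^2I_D)$. For bounded Borel $\phi$, put

$$\sigma(t)^2=e^{2(T-t)}-1,\qquad F(t,x)=H_{\sigma(t)}\phi(e^{T-t}x).$$

When $S=0$, the process $F(t,Y_t)$ is a bounded martingale that converges almost surely to $\phi(Y_T)$. By Girsanov's theorem, the convergence also holds for bounded $S$. Itô's formula gives

$$\mathbb E\phi(Y_T)=\mathbb EF(t_0,Y_{t_0})+2\int_{t_0}^T\mathbb E\big[S(Y_t,T-t)^\top\nabla F(t,Y_t)\big]dt .$$

Choose $t_0$ with $\sigma(t_0)=\delta\le1$, so that $t_0\ge T-1$. Since $\sigma\,d\sigma=-e^{2(T-t)}dt$,

$$\Big|\int\phi\,d\mu^S\Big|\le\|H_\delta\phi\|_\infty+2V\int_0^\delta\sigma\|\nabla H_\sigma\phi\|_\infty\,d\sigma.\tag{D.1}$$

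For (i), take $\phi=\mathbf 1_{\Sigma^\epsilon}$. Every ball of radius $\ell$ meets $\Sigma^\epsilon$ in volume at most $C\epsilon\ell^{D-1}$. Summing over annuli gives

$$\|H_\sigma\phi\|_\infty+\sigma\|\nabla H_\sigma\phi\|_\infty\lesssim\min(1,\epsilon/\sigma).$$

Apply (D.1) with $\delta=1/V$.

For (ii), let $\phi$ be the integrand times $\mathbf 1_{\mathcal U}$. Write $H_\sigma\phi$ in the coordinates $(y,v,w)$, whose Jacobian is $1+v$, and integrate by parts twice in $y_k$. No derivative falls on $b$ or on the cutoff in $(v,w)$. For $\sigma\le1$, this gives

$$\|H_\sigma\phi\|_\infty+\sigma\|\nabla H_\sigma\phi\|_\infty\le C_\zeta\min(1,s^2/\sigma^2).$$

Apply (D.1) with $\delta=1$. ∎

### D.2 Proof of Lemma B.2

Put $\Delta=y'-y$. The nearest point is within $2\rho\le1/50$ of $x$, so $\|\Delta\|\le1/10$. The squared distance to it is

$$(1+v)^2+(1+u(y'))^2-2(1+v)(1+u(y'))\cos\Delta_1+\sum_{i\ge2}\Delta_i^2+\|w\|^2 .$$

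With $\lambda=(1+v)\cos\Delta_1-1-u(y')$, stationarity in $y'$ reads

$$(1+v)(1+u(y'))\sin\Delta_1=\lambda\,\partial_1u(y'),\qquad\Delta_i=\lambda\,\partial_iu(y')\quad(i\ge2).\tag{D.2}$$

Since $|\lambda|\le1$, we get $\|\Delta\|\lesssim\kappa r\psi(y')^2$. For small $\kappa$, it follows that $|\psi-\psi(y')|\le\psi(y')/2$ on $[y,y']$. Hence $\psi\le3\psi(y)$ on this segment.

Put $k=\kappa\psi(y)^2$. On the segment, $|u|\lesssim kr^2$, $\|\nabla u\|\lesssim kr$ and $\|\nabla^2u\|\lesssim k$. Therefore $\lambda=v+O(kr^2)$, and (D.2) gives $\|\Delta\|\lesssim kr(|v|+r^2)$. This proves the first bound. Moreover,

$$\lambda\nabla u(y')=v\nabla u(y)+O\big(k^2r(v^2+r^2)\big),\qquad(1+u(y'))\sin\Delta_1=\Delta_1+O(k^2r^3).$$

Substituting these into (D.2) proves the second bound. ∎

### D.3 Proof of Lemma C.1

The Hausdorff distance between $M$ and $M'$ is at most $2r$. We first compare tangent spaces, as in Anonymous (2027, Proposition D.2). Take $z''\in M'$ within $2r$ of $z$, and a unit vector $e\in T_{z''}M'$. Some point of $M'$ has the form $z''+\sqrt r\,e+O(r)$. It is within $2r$ of $M$, and so within $O(r)$ of $z+T_zM$. Thus $\|P_N(z)e\|\lesssim\sqrt r$. The inverse function theorem now gives the graph $\varphi'$ and its $C^\beta$ bound.

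Let $Q$ be the Taylor polynomial of $\varphi'-\varphi_z$ at $0$, of degree $\lceil\beta\rceil-1$. For a constant $K\ge1$, put $m_*=\sup_{\|y\|\le Kr}\|Q(y)\|$.

Every $y$ with $\|y\|\le Kr$ is within $r$ of the tangential coordinate $y_0$ of a point of $E$. That point is within $r^\beta$ of both graphs, so $\|Q(y_0)\|\le C(Kr)^\beta$. By equivalence of norms on polynomials, $\|\nabla Q\|\le Cm_*/(Kr)$ on the ball of radius $2Kr$. Hence

$$m_*\le C(Kr)^\beta+Cm_*/K .$$

A large $K$ gives $m_*\lesssim r^\beta$, and the derivative bounds follow by equivalence of norms. The case $k=\beta=2$ is just the $C^2$ bound.

A point of $M'$ that projects to $z$ lies in $z+N_zM$, within $2r$ of $z$. The only such point is $z+\varphi'(0)$, and it does project to $z$ by (F1). So $\pi$ is a bijection. Its Jacobian is $1+O(\theta)$ by (F2) and the bounds for $k=0,1$. ∎

### D.4 Proof of Lemma C.2

Put $\nu=\pi_\#p'-p$ and $\delta=d_\gamma(\pi_\#p',p)$. Fix $z\in M$, and let $G'(y)=z+y+\varphi'(y)$. By Lemma C.1, $\pi^{-1}(G_z(y))=G'(y+O(r^\beta))$ on a ball of fixed radius. Since $\beta(\alpha\wedge1)\ge\alpha$ and $\theta\le r^\alpha$, the density of $\nu$ in the chart $G_z$ is

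$$F=(f'\circ G'-f\circ G_z)\sqrt{\det(\nabla G_z^\top\nabla G_z)}+O(r^\alpha).$$

The first term is bounded in $C^\alpha$.

Let $K_\ell$ be a smooth compactly supported kernel at scale $\ell\in[r,c]$ that reproduces polynomials of degree less than $\alpha$. On a smaller ball $U$, we have $F=F*K_\ell+O(\ell^\alpha)$. Moving the convolution onto $\mathbf 1_U\,\mathrm{sign}(F*K_\ell)$ expresses $\int_U|F*K_\ell|$ as the $\nu$-integral of a bounded, $C/\ell$-Lipschitz function. Summing over a bounded number of charts gives

$$\|\nu\|_{\rm TV}\lesssim\ell^{-\gamma}\delta+\ell^\alpha.\tag{D.3}$$

Let $g$ have γ-Hölder constant one and $g(0)=0$. Let $g_k$ be its multilinear interpolant on $2^{-k}\mathbb Z^D$. The difference $g_k-g_{k-1}$ is a combination of level-$k$ hats with coefficients $O(2^{-k\gamma})$, and the relevant coefficients of $g_0$ are bounded. Thus

$$\Big|\int g_m\,d(p'-p)\Big|\lesssim\mathsf D_h(p,p').$$

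The function $g_m$ is $Ch^{\gamma-1}$-Lipschitz, so replacing $p'$ by $\pi_\#p'$ costs $O(h^{\gamma-1}r^\beta)=O(h^{\alpha+\gamma})$. Finally, $|g-g_m|\lesssim h^\gamma$. With (D.3), we obtain

$$\delta\le C\mathsf D_h(p,p')+Ch^{\alpha+\gamma}+Ch^\gamma\big(\ell^{-\gamma}\delta+\ell^\alpha\big).$$

Take $\ell$ to be a large multiple of $h$, and absorb the term containing $\delta$. ∎

### D.5 Proof of Lemma C.3

Let $X_0\sim\mu$ and $G\sim\mathcal N(0,I_D)$ be independent. Put $\sigma_t^2=1-e^{-2t}$ and $X_t=e^{-t}X_0+\sigma_tG$. The score of $X_t$ has the two representations

$$s_t(x)=e^t\,\mathbb E[\nabla\log\mu(X_0)\mid X_t=x]=-\sigma_t^{-1}\,\mathbb E[G\mid X_t=x].$$

Let $S(x,t)$ be the projection of $s_t(x)$ onto the ball of radius $V$. By the first representation, $S(\cdot,t)=s_t$ for $t\le\log2$. For larger $t$, the second representation and Jensen's inequality give

$$\mathbb E\|s_t(X_t)-S(X_t,t)\|^2\le\mathbb E(2\|G\|-V)_+^2\lesssim e^{-cV^2}.$$

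With the exact score and initial law $\mathcal L(X_T)$, the dynamics (1) end at $\mu$ (Haussmann & Pardoux, 1986). By Girsanov's theorem and Pinsker's inequality, replacing the exact score by $S$ costs $O(\sqrt Te^{-cV^2})$ in total variation. By convexity, the relative entropy of $\mathcal L(X_T)$ with respect to $\mathcal N(0,I_D)$ is $O(e^{-2T})$. Changing the initial law therefore costs a further $O(e^{-T})$. ∎
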